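# Growth of Sound Decision Diagrams near a Unique Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract** A sound decision diagram stores every solution of an integer program whose cost is within $\Delta$ of the optimum. Its minimum size is known to be nondecreasing in $\Delta$. We ask how fast it can grow under the best variable ordering. For 0–1 programs with $n$ variables, integer data and a unique optimal solution, and for $1\le\Delta\le n^{1/3}$, we determine the worst case up to a constant factor in the exponent. It is $n^{\Theta(\Delta)}$ for flow problems and $n^{\Theta(\Delta+\log n)}$ when every column of the constraint matrix has $\ell_1$-norm at most two. It is $2^{\Theta(n)}$ when norm three is allowed, even for totally unimodular matrices. The upper bounds hold for all $\Delta\ge1$, with one ordering that is computable in polynomial time. For 0–1 flow problems with equality constraints, uniqueness can be dropped: the size at tolerance $\Delta\ge1$ is at most the size at tolerance zero raised to the power $O(\Delta)$.

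**Keywords** decision diagrams · integer programming · postoptimality · matching

## 1 Introduction

An analyst who wants to examine the alternatives to an optimal solution must first decide how much additional cost to tolerate. Serra and Hooker [18] store all solutions within a tolerance $\Delta$ in a *sound* decision diagram, which may also contain assignments that are too expensive to be mistaken for near-optimal ones. They show how to find a smallest such diagram for a given variable ordering, and they observe that its size never decreases with $\Delta$.

We ask how quickly it can increase. The cleanest starting point is a problem with a unique optimal solution, whose smallest diagram for $\Delta=0$ is a single path. Any further size is then due to the tolerance.

Counting solutions does not settle the matter. Consider an assignment problem in which worker $i$ can take job $j$ at no cost when $1\le i\le j\le m$, and worker $m$ can also take job 1 at cost 1. The identity is the only optimal assignment. There are $2^{m-2}$ assignments of cost 1, one for each increasing sequence from 1 to $m$. Yet the jobs taken by the first $i$ workers are always $\{1,\dots,i\}$, or $\{2,\dots,i\}\cup\{k\}$ for some $k>i$. Ordering the variables by worker therefore gives a diagram of polynomial size.

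We determine how far this behavior extends. For 0–1 programs with integer data and a unique optimum, and for $1\le\Delta\le n^{1/3}$, the worst-case sizes under the best ordering are as follows.

| Columns of the constraint matrix | Smallest sound diagram |
|---|---|
| At most one $+1$ and one $-1$, other entries zero | $n^{\Theta(\Delta)}$ |
| $\ell_1$-norm at most 2 | $n^{\Theta(\Delta+\log n)}$ |
| $\ell_1$-norm at most 3, even if totally unimodular | $2^{\Theta(n)}$ |

The middle row is the main result. The perfect matchings within one unit of a unique optimum have a diagram of polynomial size if the graph is bipartite. In a general graph, quasi-polynomial size is always sufficient and sometimes necessary. The logarithm is also added to $\Delta$, not multiplied by it, so its price is paid only once.

After a review of earlier work, Section 3 relates diagram size to partial sums of columns. Section 4 decomposes a graph around its unique optimal matching, and Section 5 derives the upper bounds from this decomposition. Section 6 proves the lower bounds, which apply to every ordering. Section 7 considers problems with several optimal solutions.

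## 2 Related Work

Sound diagrams are due to Hadžić and Hooker [9]. The reduction theory in [18] identifies a smallest diagram but does not bound its growth with $\Delta$, which is studied there experimentally. A survey of the area appears in [1]. We know of no earlier bounds of the kind tabulated above.

Ranking methods such as Murty's [12] list near-optimal solutions individually, and so need exponential time on the introductory example. El Maalouly et al. [6] find one perfect matching of the $\ell$-th smallest weight in time $n^{O(\ell)}$, without assuming a unique optimum. Our task is to represent all near-optimal matchings.

Our decomposition combines Edmonds' dual solution [3] with Kotzig's bridge theorem [11]. Gabow, Kaplan and Tarjan [7] used these tools to test whether an optimal matching is unique. Hierarchies of cuts that every perfect matching crosses only a few times define Norine's perfect matching width [13], and Giannopoulou, Kreutzer and Wiederrecht [8] use them for counting. We construct such a hierarchy for the near-optimal matchings alone. Keeping partial sums small by reordering is familiar from the work of Eisenbrand and Weismantel [5]. There the ordering depends on the solution, whereas here one ordering must serve all near-optimal solutions.

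Razgon [15] proved quasi-polynomial lower bounds on ordered decision diagrams for tree-like formulas. Our matching construction is in that spirit and uses the three-subtree argument from graph searching [14]. The exponential bound is an application of the known induced-matching method [16], included to mark where the upper bounds stop.

## 3 Sound Diagrams and States

We consider feasible problems of the form
$$\min\{cx \mid b^-\le Ax\le b^+,\ x\in\{0,1\}^n\}. \tag{P}$$
All data are integers, except that row bounds may be infinite. We call (P) a *generalized matching problem* if every column $A_j$ has $\ell_1$-norm at most 2. Such problems are solvable in polynomial time [4]. We call (P) a *flow problem* if each column has at most one $+1$, at most one $-1$, and no other nonzero entries. Assignment problems take this form after some rows are negated. Both classes are closed under replacing $x_j$ by $1-x_j$.

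Let $x^*$ be an optimal solution, $z^*=cx^*$, and $\Delta$ a nonnegative integer. A feasible $x$ is *$\Delta$-optimal* if $cx\le z^*+\Delta$.

Fix an ordering and number the variables accordingly. A *decision diagram* has $n+1$ layers of nodes, with a single root in the first and a single terminal in the last. Arcs run from layer $j$ to layer $j+1$ and are labeled with values of $x_j$. No node has two outgoing arcs with the same label. Each path from root to terminal represents a 0–1 vector.

The diagram is *sound* for $\Delta$ if the represented vectors of cost at most $z^*+\Delta$ are exactly the $\Delta$-optimal solutions. We write $N(\Delta)$ for the minimum number of nodes in a sound diagram, taken over all orderings.

The *state* of $x$ at position $j$ is
$$\sigma_j(x)=\sum_{i\le j}A_i(x_i-x_i^*).$$
Up to translation, this is the left-hand-side state of [18]. Let $\Sigma_j$ be the set of states of $\Delta$-optimal solutions at position $j$.

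**Lemma 1** *Fix an ordering.*

(a) *Some sound diagram has $|\Sigma_j|$ nodes in layer $j+1$ for each $j<n$.*

(b) *If all constraints are equations, every sound diagram has at least $|\Sigma_j|$ nodes in layer $j+1$.*

*Proof* For (a), take the states as nodes. Join $\sigma\in\Sigma_{j-1}$ to $\sigma+A_j(\alpha-x_j^*)$ by an arc labeled $\alpha$ whenever the latter vector belongs to $\Sigma_j$. Merge the last layer into one terminal. Every $\Delta$-optimal solution is represented. Every represented vector has the same final state as some feasible solution, and so is feasible.

For (b), suppose $\Delta$-optimal solutions $x,x'$ pass through the same node of layer $j+1$. Exchanging their first $j$ coordinates gives two represented vectors of total cost $cx+cx'$. One of them costs at most $z^*+\Delta$ and is therefore feasible. Because the constraints are equations, this forces $\sigma_j(x)=\sigma_j(x')$. □

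## 4 Decomposition around a Unique Optimal Matching

In this section $H=(V,E)$ is a graph, possibly with parallel edges, with integer edge weights $w$ and a unique minimum-weight perfect matching $M^*$. Let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $d_M(X)=|M\cap\delta(X)|$.

We use two classical results. Kotzig's theorem [11] says that a nonempty graph with exactly one perfect matching has a bridge that belongs to that matching. The second describes the dual solution produced by the blossom algorithm, after sets of size greater than one with dual value zero are discarded.

**Theorem 1** (Edmonds [3]; see [2, Sect. 5.3] and [17, Ch. 26]) *One can find in polynomial time a laminar family $\mathcal L$ of odd subsets of $V$, containing all singletons, and numbers $y_B\in\frac12\mathbb Z$ for $B\in\mathcal L$, positive when $|B|>1$, with the following properties.*

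(a) *Every reduced weight $r(e)=w(e)-\sum_{B:\,e\in\delta(B)}y_B$ is nonnegative, and $w(M^*)=\sum_B y_B$.*

(b) *Whenever $v\in B\in\mathcal L$, the edges with $r(e)=0$ contain a perfect matching of $B\setminus\{v\}$ that has at most one edge in $\delta(B')$ for each $B'\in\mathcal L$ with $B'\subseteq B$.*

Call the members of $\mathcal L$ *blossoms*, and call $e$ *tight* if $r(e)=0$. Every perfect matching $M$ satisfies
$$w(M)-w(M^*)=\sum_{e\in M}r(e)+\sum_{B\in\mathcal L}y_B\,\bigl(d_M(B)-1\bigr). \tag{1}$$
Each $d_M(B)$ is odd and equals 1 for a singleton, so all terms on the right are nonnegative. Thus $M$ is optimal if and only if its edges are tight and it leaves every blossom exactly once.

Blossoms are *siblings* if they are all maximal, or if they have the same smallest blossom properly containing them. A *block* is a union of sibling blossoms that no edge of $M^*$ leaves. Blocks have even size, and $V$ is a block.

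**Lemma 2** *Every nonempty block $Y$ can be partitioned into blossoms $P,P'$ and possibly empty blocks $Q,Q'$ so that exactly one tight edge joins $P\cup Q$ to $P'\cup Q'$. This edge joins $P$ to $P'$.*

*Proof* Form a multigraph $G$ whose vertices are the sibling blossoms that make up $Y$ and whose edges are the tight edges between them. Then $M^*$ induces a perfect matching of $G$.

Suppose $G$ has another perfect matching. Extend it inside each sibling by Theorem 1(b), and outside $Y$ by $M^*$. The result is a perfect matching $M\ne M^*$ of tight edges. A blossom contained in one of the siblings is left by $M$ at most twice, and hence once by parity. Any other blossom contains $Y$ or is disjoint from it, and is left by the same edge as in $M^*$. So $M$ is optimal, a contradiction.

By Kotzig's theorem, some $e\in M^*$ is a bridge of $G$. Let it join $P$ and $P'$, and let $X$ be the union of the blossoms in the component of $G-e$ containing $P$. Put $Q=X\setminus P$ and $Q'=Y\setminus(X\cup P')$. The edge $e$ is the only tight edge between $X$ and $Y\setminus X$, and the only edge of $M^*$ leaving $P$ or $P'$. Hence $Q$ and $Q'$ are blocks. □

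We now split $V$ recursively, discarding empty parts, until only singletons remain.

- A block is split into $P,P',Q,Q'$ as in Lemma 2.
- A blossom $B$ with $|B|>1$ is split into $B_0$ and $B\setminus B_0$. Here $B_0$ is the largest blossom properly contained in $B$ that meets the edge of $M^*$ leaving $B$. That edge is also the only edge of $M^*$ leaving $B_0$, so $B\setminus B_0$ is a block.

The sets that arise, including $V$, are called *clusters*. The next lemma shows that disjoint clusters share a single budget for crossings beyond two apiece.

**Lemma 3** *If $M$ is a perfect matching with $w(M)\le w(M^*)+\Delta$ and $X_1,\dots,X_k$ are disjoint clusters, then*
$$\sum_{i=1}^k d_M(X_i)\le 4\Delta+2k.$$

*Proof* Write $d=d_M$ and $a^+=\max\{a,0\}$. Define the *surplus* of a blossom by $s(B)=d(B)-1$ and that of a block by $s(Y)=(d(Y)-2)^+$. Surpluses are nonnegative, $s(V)=0$, and $d(X)\le s(X)+2$ for every cluster $X$.

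We assign a charge to each split. The split of a blossom is charged $s(B_0)$. The split of a block is charged $\nu+s(P)+s(P')$, where $\nu$ is the number of nontight edges of $M$ between $P\cup Q$ and $P'\cup Q'$. No edge or blossom is charged twice. Positive reduced weights, and the values $y_B$ with $|B|>1$, are at least $1/2$. By (1), the total charge is therefore at most $2\Delta$.

We claim that a split increases the total surplus by at most twice its charge. For a blossom, we have $d(B\setminus B_0)\le d(B)+d(B_0)$, and so
$$s(B\setminus B_0)+s(B_0)\le s(B)+2s(B_0).$$

For a block $Y$, let $e$ be the tight edge of Lemma 2. Put $\varepsilon=1$ if $e\in M$ and $\varepsilon=0$ otherwise. Let $g$ and $g'$ count the edges of $M\setminus\{e\}$ leaving $P\cup Q$ and $P'\cup Q'$, respectively. Then $g+g'=d(Y)+2\nu$. An edge leaving $Q$ differs from $e$, and either leaves $P\cup Q$ or ends in $P$. Hence $d(Q)\le g+d(P)-\varepsilon$, which gives
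$$s(Q)\le(g-1-\varepsilon)^++s(P).$$
The same holds for $Q'$, $g'$ and $P'$. Moreover,
$$(g-1-\varepsilon)^++(g'-1-\varepsilon)^+\le(g+g'-2)^+.$$
For $\varepsilon=1$, this is true of all nonnegative $g,g'$. For $\varepsilon=0$, it holds because $P\cup Q$ and $P'\cup Q'$ are odd, so that $g,g'\ge1$. Since $(g+g'-2)^+\le s(Y)+2\nu$, we obtain
$$s(Q)+s(Q')+s(P)+s(P')\le s(Y)+2\bigl(\nu+s(P)+s(P')\bigr).$$
This proves the claim.

The clusters $X_1,\dots,X_k$ belong to a partition obtained from $\{V\}$ by performing some of the splits. Their surpluses thus sum to at most $4\Delta$, and the lemma follows. □

**Lemma 4** *One can order $V$ in polynomial time so that, for every $\Delta$, every perfect matching $M$ with $w(M)\le w(M^*)+\Delta$, and every prefix $Z$ of the ordering,*
$$d_M(Z)\le4\Delta+2+6\log_2|V|.$$
*If $H$ is bipartite, one can achieve $d_M(Z)\le2\Delta+1$.*

*Proof* Order each cluster recursively by listing its parts one after another, with a largest part last. Let $v$ be the first vertex after a prefix $Z\ne V$, and consider the splits of clusters containing $v$. The set $V\setminus Z$ is the disjoint union of $\{v\}$ and the parts that, in these splits, come after the part containing $v$.

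A split contributes at most three such parts. It contributes none unless the part containing $v$ has at most half the vertices of the cluster being split. So $V\setminus Z$ is a disjoint union of at most $1+3\log_2|V|$ clusters, and Lemma 3 gives the bound.

If $H$ is bipartite, an integral optimal dual solution of the assignment problem gives nonnegative integer reduced weights. They vanish on $M^*$ and sum to $w(M)-w(M^*)$ on $M$. Direct the edges outside $M^*$ from one side of the bipartition to the other, and contract $M^*$. By uniqueness, the arcs of reduced weight zero form an acyclic digraph. List the edges of $M^*$ in a topological order, with the two ends of each edge consecutive.

The arcs of $M\setminus M^*$ form directed cycles, and at most $\Delta$ of them point backward. Cycles cross a cut equally often in both directions. Thus $d_M(Z)\le2\Delta$ if $Z$ splits no edge of $M^*$, and any other prefix differs from such a prefix by one vertex. □

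The logarithm enters only when the hierarchy is laid out in a line. A computation that follows the hierarchy itself avoids it, as in the following variant of the dynamic program in [8].

**Corollary 1** *For integer weights with a unique minimum-weight perfect matching, the $\Delta$-optimal perfect matchings can be counted in time $|E|^{O(\Delta+1)}$, after polynomial-time preprocessing.*

*Proof* Take a cluster $X$, a set $F\subseteq\delta(X)$ with $|F|\le4\Delta+2$, and $\eta\in[0,\Delta]\cap\frac12\mathbb Z$. Tabulate the number of edge sets inside $X$ that, together with $F$, meet three conditions:

- They cover each vertex of $X$ once.
- They leave each cluster within $X$ at most $4\Delta+2$ times.
- The terms of (1) for edges and blossoms within $X$ sum to $\eta$.

The table of $X$ is obtained from the tables of its at most four parts by summing products over compatible choices of their sets $F$ and values $\eta$. By Lemma 3 with $k=1$, the second condition excludes no $\Delta$-optimal matching. The answer is the sum of the entries for $X=V$. □

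## 5 Sound Diagrams for Generalized Matching Problems

To pass from graphs to problem (P), we use a version of Tutte's gadget [19]. It is built around $x^*$ so that the optimum remains unique.

**Theorem 2** *Let (P) be a generalized matching problem with a unique optimal solution. One can find in polynomial time a variable ordering under which, for every $\Delta\ge0$, some sound diagram has at most $(4n+1)^R$ nodes per layer, where*
$$R=6\Delta+4+12\log_2(6n).$$
*For a flow problem one can take $R=4\Delta+2$.*

*Proof* Complement variables so that $x^*=0$. Then $b^-\le0\le b^+$, and every nonzero feasible solution costs at least 1. Delete the zero rows, leaving at most $2n$ rows. We may assume that $b_i^+$ is at most the sum of the positive entries in row $i$, and that $b_i^-$ is at least the sum of the negative entries.

For each row $i$, append $b_i^+$ *slack columns* equal to $-\mathbf e_i$ and $|b_i^-|$ slack columns equal to $\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. There are at most $2n$ slack columns.

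We build a graph $H$ on at most $6n$ vertices. Each column supplies two vertices, its *ends*, joined by an edge. These edges form $M^*$. A nonzero entry $a$ in row $i$ places $|a|$ of the column's ends in row $i$, with the sign of $a$. Any remaining ends are *free*. We add the following edges outside $M^*$.

- Two ends in the same row are joined if their signs differ, unless both belong to slack columns.
- Any two free ends are joined.

For a flow problem, we also sign the free ends so that each column has one end of each sign, and we join free ends only when their signs differ. In this case $H$ is bipartite. The edge of $M^*$ for original column $j$ has weight $-c_j$, and all other edges have weight zero.

Given a perfect matching $M$, call a column *active* if its edge in $M^*$ is absent from $M$. Let $x(M)$ indicate the active original columns. In each row, the ends of active columns are matched in pairs of opposite sign, so the active columns sum to zero. Hence $x(M)$ is feasible, and
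$$w(M)-w(M^*)=c\,x(M).$$
An active slack column has its row end matched to an original column, so $x(M)=0$ implies $M=M^*$. Thus $M^*$ is the unique minimum-weight perfect matching.

Conversely, every feasible $x$ equals $x(M)$ for some $M$. To find $M$, activate the columns in the support of $x$ and enough slack columns to cancel $Ax$. Pair the active ends within each row, and then pair the active free ends. The latter are even in number, and in the flow case their signs are balanced.

Now let $x=x(M)$ be $\Delta$-optimal. We claim that at most $2\Delta$ slack columns are active. From the symmetric difference of $M$ and $M^*$, delete the edges of $M$ that join free ends. What remains consists of cycles and paths. The columns in each component sum to zero and include an original column. The original columns in a component therefore form a nonzero feasible solution, which costs at least 1. So there are at most $\Delta$ components. Each active slack column has a free end, which is an endpoint of a path, and the claim follows.

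Order the vertices of $H$ by Lemma 4, and order the variables by the first appearance of one of their ends. Fix a position $j$, and let $Z$ be the vertex prefix that finishes with the first end of variable $j$. The original columns with an end in $Z$ are exactly the first $j$.

The state $\sigma_j(x)$ is a sum of signed unit vectors, one for each nonfree end of an active column among these $j$. At most $d_{M^*}(Z)$ of these ends lie outside $Z$. Those inside $Z$ cancel in pairs along $M$, except where the partner lies outside $Z$ or belongs to a slack column. By Lemma 4, applied to both $M^*$ and $M$,
$$\|\sigma_j(x)\|_1\le d_{M^*}(Z)+d_M(Z)+2\Delta\le R.$$
An integer vector of norm at most $R$ is a sum of $\lfloor R\rfloor$ terms, each equal to zero or some $\pm\mathbf e_i$. Hence $|\Sigma_j|\le(4n+1)^R$, and Lemma 1(a) completes the proof. □

The diagram can be built without enumerating solutions. In the construction of Lemma 1(a), use all integer vectors of norm at most $R$ as intermediate states, and those that satisfy the row bounds as final states. This takes time $n^{O(R)}$ after preprocessing. Pruning and sound reduction [18] then give a smallest sound diagram for the same ordering.

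## 6 Lower Bounds

We first show that the term $\Delta$ is needed in the exponent.

**Lemma 5** *Let $m$ be even. The $m\times m$ assignment problem with cost 0 on the diagonal and cost 1 elsewhere has a unique optimum and satisfies*
$$N(\Delta)\ge\binom{m/2}{\lfloor\Delta/2\rfloor}.$$

*Proof* Cut any ordering so that half of the diagonal variables precede the cut, and pair each of these with one that follows it. A pair $x_{ii},x_{kk}$ lies on an alternating 4-cycle, and switching along this cycle costs 2. The $m/2$ cycles are vertex-disjoint.

Each cycle has edges on both sides of the cut. It therefore has a vertex with one cycle edge on each side, and the state in that vertex's row reveals whether the cycle has been switched. Different choices of $\lfloor\Delta/2\rfloor$ cycles thus give different states. Now apply Lemma 1(b). □

For the logarithmic term we need a fact about binary trees. Suppose the nodes $u$ of a complete binary tree carry distinct integers $\mu(u)$. Given a threshold $\tau$, call $u$ *early* if $\mu(u)\le\tau$ and *late* otherwise. A downward path from an internal node to a leaf is *mixed* if one endpoint is early and the other is late.

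**Lemma 6** *If the tree has height $2t-1$, there is a threshold for which it has an early leaf, a late leaf, and $t$ node-disjoint mixed paths.*

*Proof* For $t=1$, use the smaller of the two leaf values. The root forms a mixed path with one of the leaves.

For $t>1$, apply induction to the subtrees at three grandchildren of the root, obtaining thresholds $\tau_1\le\tau_2\le\tau_3$. At threshold $\tau_2$, the second subtree contains $t-1$ disjoint mixed paths, the first has an early leaf, and the third has a late leaf. The path from the root to one of these two leaves is mixed and avoids the second subtree. □

**Theorem 3** *For every $t\ge1$, there is a minimum-cost perfect matching problem with $n\le2^{7t+3}$ edges, a unique optimum, and*
$$N(\Delta)\ge4^{t^2}\qquad\text{for all }\Delta\ge1.$$
*One edge has cost $-1$ and all others have cost zero.*

*Proof* Let $m=4^{t+1}$. A *fan* consists of a center $o$ and $m$ otherwise disjoint paths $o,q_i,p_i$. The vertex $p_i$ is a *port*, and the edge $q_ip_i$ is its *stem*. Place a fan at each node of a complete binary tree of height $2t-1$, and add the following.

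- An edge joins the centers of the two children of each internal node.
- A *link* joins each port of an internal node to each port of every leaf below it.
- A new vertex $a$ is joined to one port of each leaf, and by an edge $e^*$ to the center of the root.

The edge $e^*$ has cost $-1$. There are $(2t-1)2^{6t+3}$ links and fewer than $2^{6t+3}$ other edges, so $n\le2^{7t+3}$.

We first check uniqueness. Let $V_u$ be the vertex set of the fans at $u$ and its descendants. It has odd size. We claim that in a perfect matching containing $e^*$, exactly one edge leaves each $V_u$, and it does so at the center of $u$.

The claim is true at the root. If it is true at $u$, then all stems of $u$ are in the matching, so no link at a port of $u$ is used. For a child $v$ of $u$, the only edge that can still leave $V_v$ joins its center to that of the other child. Parity forces this edge to be used, which proves the claim.

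So exactly one perfect matching contains $e^*$. It consists of $e^*$, all stems and all edges between centers. Every other perfect matching costs zero and is 1-optimal.

We next describe a family of these other matchings. At each internal node, designate one child as *preferred*. The edges to preferred children partition the tree into downward paths, each ending at its own leaf. For an internal node $u$, let $\varphi(u)$ be the leaf on the path that starts at the child of $u$ that is not preferred. Then $\varphi$ is injective and misses only the leaf on the path from the root.

Match $a$ to that leaf. For each internal $u$, select any one link between $u$ and $\varphi(u)$. Exactly one port $p_i$ of each fan is now covered. Adding the edge $oq_i$ and the stems of the other ports in every fan completes a perfect matching.

Now fix any variable ordering. Let $\mu(u)$ be the position of the $(m/2)$th earliest stem of $u$, and cut the ordering after the position $\tau$ given by Lemma 6. An early node has at least $m/2$ stems before the cut, and a late node has at least $m/2$ after it.

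For each of the $t$ mixed paths $u_0,\dots,u_k$, prefer the child other than $u_1$ at $u_0$, and prefer $u_{i+1}$ at $u_i$ for $1\le i<k$. The paths are disjoint, so these choices are consistent, and they give $\varphi(u_0)=u_k$. Fix the remaining preferences arbitrarily. Also fix the selected links for all pairs $(u,\varphi(u))$ other than these $t$.

For each of the $t$ pairs, take $m/2$ ports of the early node whose stems precede the cut, and $m/2$ ports of the late node whose stems follow it. Pair these ports by $m/2$ disjoint links. At least half of the links lie on the same side of the cut. Keep $m/4$ of them from that side.

Selecting one kept link for each pair gives $(m/4)^t=4^{t^2}$ perfect matchings. Every kept link $f$ has an endpoint $p$ whose stem lies on the opposite side of the cut from $f$. In these matchings, $p$ is covered by $f$ if $f$ is selected, and by its stem otherwise. The state in the row of $p$ therefore reveals whether $f$ is selected. All $4^{t^2}$ states are distinct, and Lemma 1(b) gives the bound. □

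With a third nonzero per column, uniqueness no longer limits the growth.

**Theorem 4** *There are problems (P) with a unique optimum, a totally unimodular matrix, at most three nonzeros per column, and $N(\Delta)=2^{\Omega(n)}$ for all $\Delta\ge1$.*

*Proof* There are constants $D$ and $\gamma>0$ such that, for every large even $k$, some bipartite graph on $k$ vertices has maximum degree at most $D$ and at least $\gamma k$ edges across every bisection. Bipartite expanders have this property [10]. Minimize $x_0$ subject to $x_v\le x_0$ for each vertex $v$, and $x_u\le x_v$ for each edge with left end $u$ and right end $v$.

Replace each variable by one copy for each inequality containing it, and equate consecutive copies. Put the cost on one copy of $x_0$. There are now $\Theta(k)$ variables, each in at most three constraints. Every row is a difference of two variables, so the matrix is totally unimodular. The unique optimum is zero. Every 0–1 vector costs at most 1, so a sound diagram represents only feasible vectors.

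Designate one copy of each vertex variable, and cut any ordering so as to bisect these copies. At least $\gamma k$ edges cross the corresponding bisection. Among them, greedily choose an induced matching $F$ with $|F|\ge\gamma k/(2D^2)$.

For $I\subseteq F$, define $x^I$ by giving value 1 to $x_0$, to both ends of each edge in $I$, and to all right vertices not covered by $F$. The other vertices receive 0, and all copies agree. This solution is feasible because $F$ is induced.

If $uv\in I\setminus I'$, then $x^I$ and $x^{I'}$ cannot share a node at the cut. Otherwise the diagram would represent a vector whose designated copies satisfy $x_u=1$ and $x_v=0$. The diagram therefore has at least $2^{|F|}$ nodes. □

**Corollary 2** *Let $n$ be large and $1\le\Delta\le n^{1/3}$. Among problems (P) with $n$ variables and a unique optimum, the maximum of $N(\Delta)$ is $n^{\Theta(\Delta)}$ for flow problems, $n^{\Theta(\Delta+\log n)}$ for generalized matching problems, and $2^{\Theta(n)}$ for problems whose columns have $\ell_1$-norm at most 3.*

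*Proof* The upper bounds follow from Theorem 2 and the trivial bound $N(\Delta)<2^{n+1}$. For the lower bounds, pad each construction to $n$ variables with cost-free variables fixed to zero by equations. This affects none of the arguments.

Lemma 5, with $m$ the largest even integer not exceeding $\sqrt n$, gives $N(\Delta)\ge(m/\Delta)^{\lfloor\Delta/2\rfloor}=n^{\Omega(\Delta)}$ for $\Delta\ge2$. For $\Delta=1$, use $N(1)\ge n+1$. Theorem 3 gives $n^{\Omega(\log n)}$, and the larger of these two bounds is $n^{\Omega(\Delta+\log n)}$. The last case follows from Theorem 4. □

## 7 Multiple Optimal Solutions

A moderate number of optimal solutions has little effect on the upper bounds.

**Corollary 3** *If a generalized matching problem or flow problem has $K$ optimal solutions, the size bounds of Theorem 2 hold for some ordering with $\Delta$ replaced by $\Delta+\lfloor\log_2K\rfloor$.*

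*Proof* Repeatedly choose a variable on which the remaining optimal solutions disagree, and keep those in which it takes a least frequent value. After $k\le\log_2K$ steps, one solution $x^*$ remains. Add a unit penalty for deviating from $x^*$ in each chosen variable. Then $x^*$ is the unique optimum, and every solution that was $\Delta$-optimal is now $(\Delta+k)$-optimal. The proof of Theorem 2 bounds the number of their states, and Lemma 1(a) applies to the original costs. □

In particular, $N(\Delta)=n^{O(\Delta+\log n)}$ for generalized matching problems with polynomially many optima. For flows, even exponentially many optima are harmless, provided that they have a small diagram of their own.

**Theorem 5** *If (P) is a flow problem whose constraints are all equations, then $N(\Delta)\le N(0)^{O(\Delta)}$ for every $\Delta\ge1$.*

*Proof* Complement variables so that $x^*=0$, and append the negative of the sum of the rows. The feasible solutions are now the 0–1 circulations of a digraph with no negative cycle. Integer node potentials make all arc costs nonnegative without changing the cost of any circulation. These steps do not change the number of states at any position.

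Let $W=N(0)$, and let $\pi$ be an ordering that attains it. By Lemma 1(b), the optimal solutions have at most $W$ states at each position of $\pi$.

List the strong components of the zero-cost subgraph in topological order. Call an arc *inner* if it has cost zero and both ends in one component. Group the arcs by the component of their tail, taking the components in order. Within each group, put the inner arcs first, ordered as in $\pi$. Fix a prefix $J$ of this ordering that ends in the group of component $C$. For an arc set $F$, put $\sigma(F)=\sum_{j\in F\cap J}A_j$.

A zero-cost 0–1 circulation is a union of circulations on the inner arcs of the individual components. Only the one in $C$ contributes to $\sigma$, and it is itself an optimal solution. Also, $J$ contains the same inner arcs of $C$ as some prefix of $\pi$. Hence $\sigma$ takes at most $W$ values on zero-cost 0–1 circulations.

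Next consider a simple zero-cost path. Its arcs with tails in components before $C$ form a subpath, which contributes a difference of two unit vectors. Its arcs with tails in $C$ form a subpath $P$ of inner arcs, followed by at most one more arc. Any of these pieces may be empty.

Fix in advance a simple path of inner arcs for each ordered pair of vertices of $C$. Let $P'$ be the one that returns from the end of $P$ to its start. The incidence vectors of $P$ and $P'$ sum to a zero-cost circulation $f$ with entries at most 2. By integrality of flows, there is an integer circulation $f_1$ with $\lfloor f/2\rfloor\le f_1\le\lceil f/2\rceil$. Both $f_1$ and $f-f_1$ are zero-cost 0–1 circulations.

Thus $\sigma(P)+\sigma(P')$ takes at most $W^2$ values, while $\sigma(P')$ is determined by the endpoints of $P$. It follows that $\sigma$ takes at most $(n+1)^{O(1)}W^2$ values on simple zero-cost paths.

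Finally, a $\Delta$-optimal circulation has at most $\Delta$ arcs of positive cost. Its other arcs decompose into at most $\Delta$ simple zero-cost paths and one zero-cost circulation. The number of states is therefore at most
$$W\bigl((n+1)^{O(1)}W^2\bigr)^\Delta.$$
Since $W\ge n+1$, Lemma 1(a) gives the result. □

Theorem 5 does not extend to perfect matching in general graphs. The instances of Theorem 3 have $N(0)=n+1$ and $N(1)=n^{\Omega(\log n)}$.

## 8 Conclusion

For 0–1 programs with integer data and a unique optimum, we found three rates at which the smallest sound diagram can grow. At a fixed positive tolerance, its worst-case size is polynomial for flows, quasi-polynomial for generalized matching, and exponential once columns may have norm three. All of the hard instances can be optimized in polynomial time, so ease of optimization does not predict the size of the diagram. The upper bounds use no infeasible paths, while the lower bounds allow every spurious solution that soundness permits.

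One natural question remains open. We do not know whether $N(\Delta)\le N(0)^{O(\Delta+\log n)}$ for minimum-cost perfect matching with arbitrarily many optimal solutions. Corollary 3 establishes this when their number is polynomial, and Theorem 3 shows that the logarithm could not be removed.
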